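# Which Hessian Should a Node Approximate? Condition-Number-Free Decentralized Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variance-reduced decentralized quasi-Newton methods, each node multiplies a tracked gradient by a matrix that is meant to approximate the inverse of the global Hessian. We ask whether this is the right target and show that it is not. With the exact global Hessian inverse and the best step size, the iteration count on quadratic costs can be proportional to the number $n$ of nodes, even on a complete graph. On bipartite expanders, the same holds for every rule that also uses the Hessians within a bounded number of hops. We then give a target that works: the nodes gossip their Hessians for two mixing times and keep the *time average* of the gossip iterates instead of the last one. For self-weights bounded below and spectral gap $1-\sigma$, any constant-factor approximation of this average yields $\mathcal O\big(\frac{\log^{3/2}n}{1-\sigma}\log\frac1\epsilon\big)$ iterations on quadratic costs, however ill-conditioned and dissimilar they are. On rings the factor $\log^{3/2}n$ disappears and the bound is optimal. The convergence theorem is global, covers non-quadratic costs through a relative condition number, and allows stochastic gradients and sample-dependent matrices.

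## I. Introduction

When training data are spread over a network, different nodes may see very different curvature. We study how a second-order method should account for this in the problem

$$
x^*=\arg\min_{x\in\mathbb R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i\triangleq\frac1{m_i}\sum_{l=1}^{m_i}f_{i,l}. \tag{1}
$$

Node $i$ holds the sample costs $f_{i,l}$ and exchanges messages with its neighbors only. If the sample costs are $L$-smooth and $F$ is $\mu$-strongly convex, we write $\kappa_F=L/\mu$.

### A. Decentralized Deterministic Algorithms

Gradient tracking converges linearly with a constant step size [3], [4], and it tolerates node-dependent step sizes [5], [6]. Its known rates deteriorate with $\kappa_F$. For scalar quadratics, [7] certifies a rate in terms of the dispersion of the local curvatures. Preconditioning by local Hessians helps when these are close to the global Hessian [8], [9].

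Without such similarity, better dependence on $\kappa_F$ has been obtained by communicating more in each iteration. Newton–Raphson consensus [10] and the method of [11] exchange Hessians throughout the run, and [11] obtains logarithmic dependence on $\kappa_F$ for quadratics. The method of [12] combines compressed Hessian tracking with multi-step consensus and has a $\kappa_F$-free local rate. Inner consensus loops also underlie the recent Newton methods [13], [14] and the accelerated method [15].

### B. Decentralized Stochastic Algorithms

Variance reduction gives linear rates for stochastic gradient tracking [16], [17]. Zhang, Liu, So and Ling [1], [2] insert a local matrix $H_i^k$ into this recursion, with the stated aim of estimating the global Hessian inverse. They prove an iteration bound $\widetilde{\mathcal O}(\kappa_F^2\kappa_H^2(1-\sigma)^{-2}\log\frac1\epsilon)$, where $\kappa_H$ bounds the spread of the eigenvalues of the $H_i^k$. They note that their analysis shows no gain from curvature. This suggests two questions. Would the framework become free of $\kappa_F$ if the nodes reached that aim exactly? If not, is there any choice of $H_i^k$ for which it does?

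The answer to the first question is no (Theorem 2), and the answer to the second is yes (Theorem 1). Node $i$ should approximate the average curvature met by a random walk that starts at $i$ and runs for two mixing times. To our knowledge, this gives the first rate for the framework that depends on neither $\kappa_F$ nor a similarity constant. Table I summarizes the results.

**Table I.** Iterations of the framework of [1] on convex quadratics. The factor $\log\frac1\epsilon$ is omitted, and self-weights are bounded below.

| Choice of $H_i^k$ | Iterations | Source |
|---|---|---|
| Bounded eigenvalues | $\widetilde{\mathcal O}(\kappa_F^2\kappa_H^2/(1-\sigma)^2)$ | [1] |
| Global Hessian inverse | $\Omega(\kappa_F)$ for $64/(1-\sigma)^2\le\kappa_F<n$ | Theorem 2(a) |
| Any function of the global Hessian and the Hessians within $\mathcal O(1)$ hops | $\Omega(n)$ on bounded-degree bipartite expanders | Theorem 2(b) |
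| Inverse of the time-averaged Hessian | $\mathcal O(\log^{3/2}n/(1-\sigma))$, and $\mathcal O(1/(1-\sigma))$ on rings | Corollary 1 |
| Any choice bounded below | $\Omega(1/(1-\sigma))$ on rings | Proposition 1 |

The new target needs one exchange of curvature information before the run. Afterwards, each iteration sends two vectors, as in [1]. We do not claim fewer communication rounds than the different recursions of [10]–[15].

Several tools in the proof are borrowed. Exponentially weighted small-gain arguments appear in [3], smoothness matrices in [18], and our splitting of the variance in [1, Lemma 7]. Lemma 2 adapts the sector estimate for symmetric Markov operators [19]. Lemma 4 is a matrix-weighted Schur test. Lemma 5 is a discrete form of standard facts about the Sobolev space $H^{1/2}$, used here in the spirit of the multipliers of [20].

**Notations.** Bold letters stack the nodes' vectors, and $\bar x=\frac1n\sum_ix_i$. We write $\nabla f(\mathbf x)=[\nabla f_1(x_1);\dots;\nabla f_n(x_n)]$ and $J=\frac1n1_n1_n^\top$. An $n\times n$ matrix acts on stacked vectors blockwise, and $\|\cdot\|_\infty$ is its largest absolute row sum. For $M\succ0$ and a real or complex vector $u$, $\|u\|_M^2=u^*Mu$. For a family $A=(A_i)$, we set $\|\mathbf u\|_A^2=\sum_i\|u_i\|_{A_i}^2$, and $A^{-1}$ denotes the family $(A_i^{-1})$. A single $d\times d$ matrix in the subscript is used in every block. We write $D_h(y,x)=h(y)-h(x)-\nabla h(x)^\top(y-x)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

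## II. Problem Formulation and Algorithm Development

We first state the assumptions, and then define the matrices that the nodes should approximate.

### A. Problem Formulation

**Assumption 1 (Mixing matrix).** The graph is undirected and connected, with $n\ge2$. The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic. Moreover, $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.

Consequently, $\sigma\triangleq\|W-J\|_2<1$.

**Assumption 2 (Curvature).** The sample costs are differentiable. There are symmetric matrices $A_i\succ0$ with mean $\bar A$, and constants $\nu>0$ and $\kappa_A\ge1$, such that for all $x,y$,

$$
0\le D_{f_{i,l}}(y,x)\le\tfrac\nu2\|y-x\|_{A_i}^2,\qquad D_{f_i}(y,x)\le\tfrac12\|y-x\|_{A_i}^2,\qquad D_F(y,x)\ge\tfrac1{2\kappa_A}\|y-x\|_{\bar A}^2 .
$$

No relation between different $A_i$ is required. Three cases are of interest.

- The setting of [1] is $A_i=LI_d$, with $\nu=1$ and $\kappa_A=\kappa_F$.
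- If $f_i$ is $L_i$-smooth, then $A_i=L_iI_d$ gives $\kappa_A=\frac1n\sum_iL_i/\mu$.
- Suppose that $f_{i,l}$ is a loss of $a_{i,l}^\top x$ with second derivative in $[1/\chi,1]$. Let $\Sigma_i=\frac1{m_i}\sum_la_{i,l}a_{i,l}^\top$ have mean $\bar\Sigma\succ0$. Then $A_i=\Sigma_i+\bar\Sigma$ gives $\kappa_A=2\chi$ and $\nu=\max_{i,l}\|a_{i,l}\|_{A_i^{-1}}^2$, whatever the conditioning of the data.

**Lemma 1.** Under Assumption 2,

$$
\begin{gathered}
\|\nabla f_{i,l}(y)-\nabla f_{i,l}(x)\|_{A_i^{-1}}^2\le2\nu D_{f_{i,l}}(y,x),\qquad \|\nabla f_i(y)-\nabla f_i(x)\|_{A_i^{-1}}\le\|y-x\|_{A_i},\\
\|\nabla F(x)\|_{\bar A^{-1}}^2\ge\tfrac2{\kappa_A}\big(F(x)-F(x^*)\big).
\end{gathered}
$$

*Proof.* Suppose that $0\le D_h(y,x)\le\frac12\|y-x\|_M^2$ for all $x,y$, and put $u=\nabla h(y)-\nabla h(x)$. Then $0\le D_h(y-M^{-1}u,x)\le D_h(y,x)-\frac12\|u\|_{M^{-1}}^2$. This gives the first two claims. For the third, minimize the lower bound on $F(y)$ in Assumption 2 over $y$. ∎

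### B. The Framework with Time-Averaged Curvature

The framework of [1] is

$$
\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf d^k,\qquad d_i^k=H_i^kg_i^k,\qquad \mathbf g^{k+1}=W\mathbf g^k+\mathbf v^{k+1}-\mathbf v^k, \tag{2}
$$

where $\mathbf g^0=\mathbf v^0=\nabla f(\mathbf x^0)$ and

$$
v_i^k=\frac1{b_i}\sum_{l\in S_i^k}\big(\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(x_i^{k'})\big)+\nabla f_i(x_i^{k'}),\qquad k'=T\lfloor k/T\rfloor. \tag{3}
$$

The sets $S_i^k$ are independent, uniformly random subsets of $\{1,\dots,m_i\}$ of size $b_i$. The non-sampling rate is $B=\max_i\frac{m_i-b_i}{(m_i-1)b_i}$, where a full batch contributes zero.

Fix a *mixing time*, that is, an integer $t\ge1$ with

$$
|n(W^t)_{ij}-1|\le\tfrac14\quad\text{for all }i,j. \tag{4}
$$

The value $t=\lceil\log(4n)/(1-\sigma)\rceil$ always qualifies. Define

$$
K=\frac1{2t}\sum_{s=0}^{2t-1}W^s,\qquad G_i=\sum_{j=1}^nK_{ij}A_j. \tag{5}
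$$

The motivation is as follows. A step taken by node $i$ has moved node $j$ with weight $(W^s)_{ij}$ after $s$ rounds. At that moment it meets the curvature $\sum_j(W^s)_{ij}A_j$. The global matrix $\bar A$ describes only the end of this process, whereas $G_i$ accounts for all of it. For example, $W=J$ and $t=1$ give $G_i=(A_i+\bar A)/2$.

> **Algorithm 1** (node $i$). *Input:* $\alpha,T,b_i,t,x_i^0,A_i$.
>
> 1. Set $Z_i^0=A_i$. For $s=0,\dots,2t-2$, compute $Z_i^{s+1}=\sum_jw_{ij}Z_j^s$.
> 2. Set $G_i=\frac1{2t}\sum_{s=0}^{2t-1}Z_i^s$.
> 3. Run (2)–(3) with $H_i^k$ equal to $G_i^{-1}$ or to an approximation of it.

Line 1 is the same gossip that the nodes would run to estimate $\bar A$. Its messages are scalars if $A_i=L_iI_d$, and vectors if the $A_i$ are diagonal.

## III. Convergence Analysis

We measure the Hessian inverse approximations against $G_i^{-1}$.

**Assumption 3.** Each $H_i^k$ is symmetric and is determined by the samples drawn up to and including time $k$. There are constants $0<M_1\le M_2$ with $M_1G_i^{-1}\preceq H_i^k\preceq M_2G_i^{-1}$.

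We write $\kappa=\kappa_AM_2/M_1$.

### A. Preliminaries

Let $V_s=W^s-J$. By (4), the entries of $V_t$ are at most $1/(4n)$ in modulus, so $\sigma^t\le\|V_t\|_\infty\le\frac14$. For $q\ge1$ and $s\ge qt$, we have $V_s=W^{s-qt}V_t^{q}$. Hence

$$
|(V_s)_{ij}|\le\frac{4^{-q}}n\quad(s\ge qt),\qquad K_{ij}\ge\frac1{2t}\sum_{s<t}(W^s)_{ij}+\frac3{8n}. \tag{6}
$$

It follows that

$$
G_i\succeq\tfrac38\bar A,\qquad \|J\mathbf u\|_A^2\le\|\mathbf u\|_{\bar A}^2\le\tfrac83\|\mathbf u\|_G^2,\qquad \frac1n\sum_iG_i^{-1}\succeq\bar A^{-1}. \tag{7}
$$

The last inequality uses $\frac1n\sum_iG_i=\bar A$ and the operator convexity of inversion.

Besides $t$, the rate involves the Ritt constant of $W$,

$$
\Lambda=\sup_{|z|=1,\ z\ne1}\big\|(z-1)(zI-W)^{-1}\big\|_\infty\ge1 .
$$

**Lemma 2.** Let $w_0=\min_iw_{ii}$. Then $\Lambda\le3\big(1+\sqrt{1+\log n}/w_0\big)$. For $W=J$, we have $\Lambda\le5$ and may take $t=1$. For the ring with $w_{ii}=\frac12$ and $w_{i,i\pm1}=\frac14$, we have $\Lambda\le3\sqrt2$ and may take $t=n^2\asymp(1-\sigma)^{-1}$.

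*Proof.* Let $p=2+\log n$, and put $a^\sharp=|a|^{p-2}a$ for $a\in\mathbb C\cong\mathbb R^2$. The Jacobian of this map is symmetric, with eigenvalues $|a|^{p-2}$ and $(p-1)|a|^{p-2}$. So for $a\ne b$ we have $a^\sharp-b^\sharp=S(a-b)$, where $sI\preceq S\preceq(p-1)sI$ for some $s>0$. The form $y^\top Sy$ is at least both $s|y|^2$ and $|Sy|^2/((p-1)s)$, and hence at least $|y||Sy|/\sqrt{p-1}$.

For $u\in\mathbb C^n$ with $\|u\|_p=1$, define

$$
\zeta=\sum_i((I-W)u)_i\overline{u_i^\sharp}=\frac12\sum_{i,j}w_{ij}(u_i-u_j)\overline{(u_i^\sharp-u_j^\sharp)} .
$$

The preceding bound gives $\operatorname{Re}\zeta\ge|\zeta|/\sqrt{p-1}$. The matrix $W-w_0I$ has $\ell^p$ norm at most $1-w_0$, so Hölder's inequality gives $|1-w_0-\zeta|\le1-w_0$. Therefore $|1-\zeta|^2\le1-2w_0\operatorname{Re}\zeta$. For $|z|=1$, we obtain

$$
\|(zI-W)u\|_p\ge|z-1+\zeta|\ge1-|1-\zeta|\ge w_0|\zeta|/\sqrt{p-1}.
$$

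Thus $|z-1|\le(1+\sqrt{p-1}/w_0)\|(zI-W)u\|_p$. Passing from $\ell^p$ to $\ell^\infty$ costs a factor $n^{1/p}\le3$, which proves the general bound.

For $W=J$, the matrix in the definition of $\Lambda$ is $J+(1-z^{-1})(I-J)$.

For the ring, let $s=\sqrt{1-z^{-1}}$, so that $|\arg s|\le\pi/4$ and $|s|^2\le2$. Put $q=(1-s)/(1+s)$. Then $z=\frac12+\frac14(q+q^{-1})$ and $\sum_{j\in\mathbb Z}sq^{|j|}=1$. So the rows of $(z-1)(zI-W)^{-1}$ are periodizations of $(sq^{|j|})_{j\in\mathbb Z}$. Their absolute sums are at most

$$
|s|\frac{1+|q|}{1-|q|}=|s|\frac{(|1+s|+|1-s|)^2}{4\operatorname{Re}s}\le\sqrt2\,(1+|s|^2)\le3\sqrt2 .
$$

The eigenvalues of $W$ are $\cos^2(\pi j/n)$. Hence $1-\sigma=\sin^2(\pi/n)$, and the left side of (4) is at most $2\sum_{j\ge1}\exp(-t\pi^2j^2/n^2)$. This is below $\frac14$ for $t=n^2$. ∎

### B. Main Theorem

Define the optimality gap, the consensus error and the initial gradient disagreement by

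$$
\Delta^k=n\big(F(\bar x^k)-F(x^*)\big),\qquad \tilde{\mathbf x}^k=\mathbf x^k-J\mathbf x^k,\qquad \Gamma=\|(I-J)\nabla f(J\mathbf x^0)\|_{\bar A^{-1}}^2 .
$$

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1–3 hold and

$$
\alpha\le\frac c{M_2\Lambda t},\qquad B\le\frac c{\nu\kappa\Lambda t\log(2t)},\qquad T\le\frac\kappa{\alpha M_2}. \tag{8}
$$

Then, for every $\mathbf x^0$ and every $k\ge0$,

$$
\mathbb E\big[\Delta^k+\|\tilde{\mathbf x}^k\|_{\bar A}^2\big]\le C\Big(1-\frac{\alpha M_2}{2\kappa}\Big)^kU_0,\qquad U_0=\Delta^0+\Gamma+\frac{\|\tilde{\mathbf x}^0\|_G^2}{\alpha M_2}. \tag{9}
$$

With the largest admissible step size, the error falls below $\epsilon U_0$ after $\mathcal O(\kappa\Lambda t\log\frac1\epsilon)$ iterations. By Lemma 2, we can arrange

$$
\Lambda t\lesssim\frac{\log^{3/2}(2n)}{w_0(1-\sigma)} .
$$

With the largest admissible $T$ and the smallest admissible batches, the number of sample gradients evaluated by node $i$ is

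$$
\mathcal O\Big(\big(m_i+\nu\kappa^2\Lambda^2t^2\log(2t)+\kappa\Lambda t\big)\log\frac1\epsilon\Big).
$$

**Corollary 1 (Quadratic costs).** Let the $f_{i,l}$ be convex quadratics with $\nabla^2F\succ0$, and let

$$
H_i^k=\Big(\sum_jK_{ij}\nabla^2f_j\Big)^{-1}.
$$

Then Theorem 1 applies with $A_i=\nabla^2f_i+\nabla^2F$, $\kappa_A=2$, $M_1=1$ and $M_2=\frac{11}3$. In particular, with full batches and $\alpha=3c/(11\Lambda t)$, the contraction factor in (9) is $1-\alpha/4$. It depends on the network only.

*Proof.* We have $G_i=(H_i^k)^{-1}+\nabla^2F$, and $(H_i^k)^{-1}\succeq\frac38\nabla^2F$ by (6). ∎

**Corollary 2 (Local rate).** Let the $f_i$ be convex and twice continuously differentiable, with $\nabla^2F(x^*)\succ0$. Use full batches and $\alpha=3c/(11\Lambda t)$, and put $H_i^*=(\sum_jK_{ij}\nabla^2f_j(x^*))^{-1}$. There is $\varepsilon>0$ such that the following holds. If $\|x_i^{k_0}-x^*\|+\|g_i^{k_0}\|\le\varepsilon$ and $\|H_i^k-H_i^*\|_2\le\varepsilon$ for all $i$ and all $k\ge k_0$, then $\|x_i^k-x^*\|^2=\mathcal O((1-\alpha/5)^k)$.

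*Proof.* Since $J\mathbf g^k=J\nabla f(\mathbf x^k)$, the state of (2) is $\mathbf u^k=(\mathbf x^k-1_n\otimes x^*,(I-J)\mathbf g^k)$. Let $\mathcal M$ be the iteration matrix for $H_i^*$ and the second-order Taylor models of the $f_i$ at $x^*$. After adding linear terms that sum to zero, every state is an initial state for these models. Corollary 1 bounds the decay of the first component, and the first equation in (2) then bounds the second. Thus $\mathcal M$ has spectral radius at most $(1-\alpha/4)^{1/2}$.

Choose a norm in which $\|\mathcal M\|<(1-\alpha/5)^{1/2}$. For any $\eta>0$, the true iteration satisfies $\|\mathbf u^{k+1}-\mathcal M\mathbf u^k\|\le\eta\|\mathbf u^k\|$ once $\mathbf u^k$ and all $H_i^k-H_i^*$ are small enough. The claim follows by induction. ∎

**Remark 1.** Theorem 1 also applies to first-order methods. With $A_i=L_iI_d$, it says that gradient tracking with the local step sizes $\alpha/\sum_jK_{ij}L_j$ is governed by the average of the $L_i$ rather than their maximum. No inner consensus loop is needed.

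### C. Linear Convergence Rate

The proof of Theorem 1 has four steps. Step I bounds the gains of the network between the norms given by $A$ and $G$. Step II bounds the consensus and gradient errors. Step III bounds the sampling noise. Step IV combines these bounds with a descent inequality.

Rescaling $\alpha$ and $H_i^k$, we assume $M_2=1$. We also assume $c\le\frac3{16}$, and no hidden constant below depends on $c$. Set $r=(1-\alpha/(2\kappa))^{1/2}$. By (8) and Bernoulli's inequality,

$$
r^t\ge\tfrac12,\qquad r^{2T}\ge\tfrac12,\qquad \sigma/r\le2^{-1/t},\qquad \sum_{s\ge0}(\sigma/r)^{2s}\lesssim t. \tag{10}
$$

#### 1) Step I

For $|z|>\sigma$, define

$$
R(z)=\sum_{s\ge0}V_sz^{-s-1},\qquad P(z)=J+(z-1)R(z),\qquad \omega(z)=\frac1t+|z-1| .
$$

Here $R$ is the resolvent of $W$ on the orthogonal complement of $1_n$. For $|z|=1$ and $z\neq1$, we have $P(z)=(z-1)(zI-W)^{-1}$.

**Lemma 3.** For $r\le|z|\le1$,

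$$
|R(z)_{ij}|\le11tK_{ij},\qquad |P(z)_{ij}|\le11t\,\omega(z)K_{ij},\qquad \omega(z)\|R(z)\|_\infty+\|P(z)\|_\infty\lesssim\Lambda .
$$

*Proof.* For $s<(q+1)t$, we have $|z|^{-s-1}\le2^{q+1}$. By (6),

$$
|R(z)_{ij}|\le2\sum_{s<t}(W^s)_{ij}+\frac{2t}n+\frac tn\sum_{q\ge1}2^{q+1}4^{-q}=2\sum_{s<t}(W^s)_{ij}+\frac{4t}n\le11tK_{ij}.
$$

The bound on $P(z)_{ij}$ follows because $1/n\le\frac83K_{ij}$.

Let $z_1=z/|z|$, so that $|z-z_1|\le1/t$. The identity $R(z)=R(z_1)+(z_1-z)R(z)R(z_1)$ and the bound $\|R(z)\|_\infty\le11t$ give $\|R(z)\|_\infty\le12\|R(z_1)\|_\infty$. Therefore

$$
\omega(z)\|R(z)\|_\infty\le12\Big(\frac2t+|z_1-1|\Big)\|R(z_1)\|_\infty\le12(22+\Lambda+1).
$$

Finally, $\|P(z)\|_\infty\le1+\omega(z)\|R(z)\|_\infty$. ∎

The next lemma is the reason for the choice (5). Its constants do not depend on the $A_i$.

**Lemma 4.** For $|z|=r$ and $\mathbf u\in\mathbb C^{nd}$,

$$
\omega(z)\|R(z)\mathbf u\|_A^2\lesssim\Lambda t\|\mathbf u\|_G^2, \tag{11}
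$$

$$
\|R(z)\mathbf u\|_{G^{-1}}^2\lesssim t^2\|\mathbf u\|_{A^{-1}}^2,\qquad \|P(z)\mathbf u\|_{G^{-1}}^2\lesssim\Lambda t\,\omega(z)\|\mathbf u\|_{A^{-1}}^2 . \tag{12}
$$

*Proof.* Let $S=S^\top\in\mathbb C^{n\times n}$ satisfy $|S_{ij}|\le aK_{ij}$ and $\|S\|_\infty\le b$. By the Cauchy–Schwarz inequality and the symmetry of $K$,

$$
\|S\mathbf u\|_A^2\le b\sum_{i,j}|S_{ij}|\,\|u_j\|_{A_i}^2\le ab\sum_ju_j^*\Big(\sum_iK_{ij}A_i\Big)u_j=ab\|\mathbf u\|_G^2 .
$$

Transposition preserves the spectral norm, so also $\|S\mathbf u\|_{G^{-1}}^2\le ab\|\mathbf u\|_{A^{-1}}^2$. Apply these bounds to $R(z)$ and $P(z)$, with $a$ and $b$ from Lemma 3. ∎

The weight $\omega$ is gained in (11) and lost in (12). In (2), the nonlinear map $\nabla f$ acts between these two filters. We therefore need a description of the weight that survives Lipschitz maps.

For a sequence $(\psi^k)_{k\in\mathbb Z}$, let $\hat\psi(z)=\sum_k\psi^kz^{-k}$ and $\delta_h\psi^k=\psi^k-\psi^{k-h}$. With $z=re^{\mathrm i\theta}$, define

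$$
\mathcal E_M(\psi)=\sum_kr^{-2k}\|\psi^k\|_M^2=\int_{-\pi}^\pi\|\hat\psi(z)\|_M^2\frac{d\theta}{2\pi},\qquad \mathcal E_M^\omega(\psi)=\int_{-\pi}^\pi\omega(z)\|\hat\psi(z)\|_M^2\frac{d\theta}{2\pi}.
$$

Note that $t^{-1}\mathcal E_M\le\mathcal E_M^\omega\le3\mathcal E_M$.

**Lemma 5.** If $\mathcal E_M(\psi)<\infty$, then

$$
\mathcal E_M^\omega(\psi)\asymp\frac1t\mathcal E_M(\psi)+\sum_{h=1}^t\frac{\mathcal E_M(\delta_h\psi)}{h^2}, \tag{13}
$$

$$
\sum_qr^{-2qT}\|\psi^{qT}\|_M^2\lesssim\Big(\frac tT+\log(2t)\Big)\mathcal E_M^\omega(\psi). \tag{14}
$$

*Proof.* Since $1-r\le1/t$, we have $\omega(z)\asymp1/t+|\theta|$ for $|\theta|\le\pi$. For $1\le h\le t$,

$$
|1-z^{-h}|^2=(r^{-h}-1)^2+4r^{-h}\sin^2(h\theta/2),\qquad 1\le r^{-h}\le1+h/t .
$$

By Parseval's identity, (13) thus reduces to

$$
\frac1t+\sum_{h=1}^t\frac{\sin^2(h\theta/2)}{h^2}\asymp\frac1t+|\theta| .
$$

The sum is at most $\sum_h\min\{\theta^2,h^{-2}\}\lesssim|\theta|$. The lower bound is clear for $|\theta|\le\pi/t$. Otherwise, the sum has at least $\pi/(2|\theta|)$ terms with $h\le\pi/|\theta|$, and each of them is at least $\theta^2/\pi^2$.

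For (14), put $z_j=ze^{2\pi\mathrm ij/T}$. The left side is the mean over $\theta$ of $\|\frac1T\sum_{j=0}^{T-1}\hat\psi(z_j)\|_M^2$. By the Cauchy–Schwarz inequality, it is at most $\mathcal E_M^\omega(\psi)\sup_\theta\frac1T\sum_j\omega(z_j)^{-1}$. The arguments of the $z_j$ are equally spaced, so

$$
\frac1T\sum_j\frac1{\omega(z_j)}\lesssim\frac tT+\int_0^\pi\frac{d\theta}{1/t+\theta}\lesssim\frac tT+\log(2t).\qquad∎
$$

#### 2) Step II

Fix a horizon $N\ge1$. Let $\mathbf p^k=1_n\otimes\nabla F(\bar x^k)$. Define the gradient error $\mathbf e^k=\mathbf g^k-\mathbf p^k$ and the noise $\boldsymbol\xi^k=\mathbf v^k-\nabla f(\mathbf x^k)$. Set

$$
Q^k=\|\mathbf p^k\|_{H^k}^2+\|\mathbf g^k\|_{H^k}^2,\qquad \mathcal Q=\sum_{k=0}^{N-1}r^{-2k}Q^k,\qquad \mathcal Z=\mathcal Q+\alpha^{-2}\|\tilde{\mathbf x}^0\|_G^2 .
$$

We keep $\mathbf x^0,\dots,\mathbf x^N$ and extend this part of the run to all $k\in\mathbb Z$ as follows.

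- For $k\ge N$, set $\mathbf d^k=\boldsymbol\xi^k=0$ and $\mathbf x^{k+1}=W\mathbf x^k$.
- For $k<0$, set $\mathbf x^k=J\mathbf x^0$ and $\boldsymbol\xi^k=0$.
- Set $\mathbf d^{-1}=-\tilde{\mathbf x}^0/\alpha$, and $\mathbf d^k=0$ for $k<-1$.

Then $\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf d^k$ for every $k\in\mathbb Z$. Since $G_i\preceq(H_i^k)^{-1}$, we have $\|\mathbf d^k\|_G^2\le\|\mathbf g^k\|_{H^k}^2$ for $0\le k<N$. Hence $\mathcal E_G(\mathbf d)\le\mathcal Z$.

**Lemma 6.** For every realization of the samples,

$$
\mathcal E_A^\omega(\tilde{\mathbf x})\lesssim\alpha^2\Lambda t\,\mathcal Z, \tag{15}
$$

$$
\sum_{k=0}^{N-1}r^{-2k}\|\mathbf e^k\|_{G^{-1}}^2\lesssim t\Gamma+(\alpha\Lambda t)^2\mathcal Z+\Lambda t\,\mathcal E_{A^{-1}}(\boldsymbol\xi). \tag{16}
$$

*Proof.* We have

$$
\tilde{\mathbf x}^k=-\alpha\sum_{s\ge0}V_s\mathbf d^{k-1-s}. \tag{17}
$$

This sequence has finite energy because $\sigma<r$. Its transform is $-\alpha R\hat{\mathbf d}$, so (11) gives (15).

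Define

$$
\boldsymbol\phi^k=\nabla f(\mathbf x^k)-\nabla f(J\mathbf x^k),\qquad \mathbf y^k=\nabla f(J\mathbf x^{k+1})-\nabla f(J\mathbf x^k).
$$

Both vanish for $k<0$. By Lemma 1,

$$
\|\boldsymbol\phi^k\|_{A^{-1}}\le\|\tilde{\mathbf x}^k\|_A,\qquad \|\delta_h\boldsymbol\phi^k\|_{A^{-1}}\le\|\delta_h\tilde{\mathbf x}^k\|_A+2\|\delta_hJ\mathbf x^k\|_A,\qquad \|\mathbf y^k\|_{A^{-1}}\le\alpha\|J\mathbf d^k\|_A .
$$

Since $\delta_hJ\mathbf x^k=-\alpha\sum_{j=1}^hJ\mathbf d^{k-j}$, (7) and (10) give $\mathcal E_A(\delta_hJ\mathbf x)\lesssim\alpha^2h^2\mathcal Z$ for $h\le t$. Applying (13) to $\boldsymbol\phi$ and then to $\tilde{\mathbf x}$, we obtain

$$
\mathcal E_{A^{-1}}^\omega(\boldsymbol\phi)\lesssim\mathcal E_A^\omega(\tilde{\mathbf x})+t\alpha^2\mathcal Z\lesssim\alpha^2\Lambda t\,\mathcal Z,\qquad \mathcal E_{A^{-1}}(\mathbf y)\lesssim\alpha^2\mathcal Z . \tag{18}
$$

For $0\le k<N$, unrolling the tracker gives

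$$
\mathbf g^k=W^k\mathbf v^0+\sum_{s<k}W^s(\mathbf v^{k-s}-\mathbf v^{k-s-1}).
$$

Substitute $\mathbf v^j=\nabla f(J\mathbf x^j)+\boldsymbol\psi^j$ with $\boldsymbol\psi=\boldsymbol\phi+\boldsymbol\xi$, and write $W^s=J+V_s$. The terms with $J$ telescope, which leaves

$$
\mathbf e^k=V_k\nabla f(J\mathbf x^0)+\sum_{s\ge0}V_s\mathbf y^{k-1-s}+\Big(J\boldsymbol\psi^k+\sum_{s\ge0}V_s\,\delta_1\boldsymbol\psi^{k-s}\Big).
$$

By (7) and (10), the first term contributes $\lesssim t\Gamma$ to (16). The other two terms have transforms $R\hat{\mathbf y}$ and $P\hat{\boldsymbol\psi}$. By (12), they contribute at most a constant times

$$
t^2\mathcal E_{A^{-1}}(\mathbf y)+\Lambda t\,\mathcal E_{A^{-1}}^\omega(\boldsymbol\phi)+\Lambda t\,\mathcal E_{A^{-1}}(\boldsymbol\xi).
$$

Now (18) gives (16). ∎

#### 3) Step III

Assumption 3, (7) and Lemma 1 give

$$
\|\mathbf p^k\|_{H^k}^2\ge M_1n\|\nabla F(\bar x^k)\|_{\bar A^{-1}}^2\ge2\Delta^k/\kappa . \tag{19}
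$$

**Lemma 7.** We have $\mathbb E\,\mathcal E_{A^{-1}}(\boldsymbol\xi)\lesssim B\nu\kappa\log(2t)\,\mathbb E\mathcal Z$.

*Proof.* Let $0\le k<N$, and condition on the samples drawn before time $k$. The variance formula for sampling without replacement bounds the conditional mean of $\|\xi_i^k\|_{A_i^{-1}}^2$ by

$$
\frac B{m_i}\sum_l\|\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(x_i^{k'})\|_{A_i^{-1}}^2 .
$$

Split each difference at $\bar x^k$, $x^*$ and $\bar x^{k'}$, apply Lemma 1, and sum over $i$. Since $\sum_iD_{f_i}(\bar x^k,x^*)=\Delta^k$, we get

$$
\mathbb E\|\boldsymbol\xi^k\|_{A^{-1}}^2\le4B\nu\,\mathbb E\big[\|\tilde{\mathbf x}^k\|_A^2+\|\tilde{\mathbf x}^{k'}\|_A^2+2\Delta^k+2\Delta^{k'}\big].
$$

We sum the four terms over $0\le k<N$ with weights $r^{-2k}$, using $\alpha\Lambda t\le1$ and $\alpha T\le\kappa$.

By (15), the first sum is at most $t\,\mathcal E_A^\omega(\tilde{\mathbf x})\lesssim\mathcal Z$.

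By (10), (14) and (15), the second sum is at most

$$
2T\sum_qr^{-2qT}\|\tilde{\mathbf x}^{qT}\|_A^2\lesssim\big(t+T\log(2t)\big)\alpha^2\Lambda t\,\mathcal Z\lesssim\kappa\log(2t)\,\mathcal Z .
$$

By (19), the third sum is at most $\kappa\mathcal Q$.

For the fourth, convexity gives $\Delta^j-\Delta^{j+1}\le\alpha\langle\mathbf p^j,\mathbf d^j\rangle\le\frac\alpha2Q^j$. Hence $2\Delta^{k'}\le2\Delta^k+\alpha\sum_{j=k'}^{k-1}Q^j$. By (10), the fourth sum is at most $(\kappa+2\alpha T)\mathcal Q\le3\kappa\mathcal Q$. ∎

#### 4) Step IV

*Proof of Theorem 1.* Since $\bar x^{k+1}=\bar x^k-\alpha\bar d^k$, Assumption 2 gives

$$
\Delta^{k+1}\le\Delta^k-\alpha\langle\mathbf p^k,\mathbf d^k\rangle+\frac{\alpha^2}2\|J\mathbf d^k\|_A^2 .
$$

Here $2\langle\mathbf p^k,\mathbf d^k\rangle=Q^k-\|\mathbf e^k\|_{H^k}^2$. By (7) and $\alpha\le\frac3{16}$, the last term is at most $\frac\alpha4\|\mathbf g^k\|_{H^k}^2$. Together with (19), this yields

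$$
\Delta^{k+1}\le r^2\Delta^k-\frac\alpha4Q^k+\frac\alpha2\|\mathbf e^k\|_{G^{-1}}^2 .
$$

Multiply by $r^{-2(k+1)}$ and sum over $0\le k<N$:

$$
r^{-2N}\Delta^N+\frac\alpha{4r^2}\mathcal Q\le\Delta^0+\frac\alpha{2r^2}\sum_{k=0}^{N-1}r^{-2k}\|\mathbf e^k\|_{G^{-1}}^2 . \tag{20}
$$

All expectations are finite, because only finitely many sample sequences are possible up to time $N$. By Lemmas 6 and 7 and (8), the expectation of the last sum is at most $C_1(t\Gamma+c\,\mathbb E\mathcal Z)$ for an absolute constant $C_1$. Choose $c=\min\{\frac3{16},\frac1{4C_1}\}$. The multiple of $\mathbb E\mathcal Q$ on the right of (20) is then at most half of that on the left. Using $\alpha t\le1$, we conclude that

$$
r^{-2N}\mathbb E\Delta^N+\alpha\,\mathbb E\mathcal Z\lesssim U_0 .
$$

Finally, (17), the Cauchy–Schwarz inequality, (7) and (10) give

$$
r^{-2N}\|\tilde{\mathbf x}^N\|_{\bar A}^2\lesssim\alpha^2\,\mathcal E_G(\mathbf d)\sum_{s\ge0}(\sigma/r)^{2s}\lesssim\alpha^2t\,\mathcal Z\le\alpha\mathcal Z .
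$$

This proves (9) for $k=N\ge1$. The case $k=0$ follows from (7). ∎

## IV. Lower Bounds

We now show that simpler targets fail, and that the dependence on the network cannot be removed. Scalar costs and full batches suffice.

### A. Global and Local Targets

Let $f_i(x)=\frac12a_ix^2+q_ix$. One node $o$ has $a_o=L>1$, and all other nodes have $a_i=1$. The global Hessian is $\mu=1+(L-1)/n$. As $L$ varies, $\kappa_F=L/\mu$ takes every value in $(1,n)$.

Let $H_i^k=h_i>0$, and put $u=\mathbf x-x^*1_n$. Then (2) is a linear map on the space

$$
\mathcal S=\Big\{(u,g):\ \sum_ig_i=\sum_ia_iu_i\Big\}.
$$

Every point of $\mathcal S$ is an initial state, as we see by taking $x_i^0=u_i$ and $q_i=g_i-a_iu_i$. So the spectral radius $\rho$ of this map is the worst-case asymptotic convergence factor.

Call a rule for choosing the $h_i$ *$\ell$-local* if $h_i$ is a function of $i$, $W$, $\mu$, $L$ and the values $a_j$ at distance at most $\ell$ from $i$. The choices $1/\mu$, $1/a_i$ and $1/(a_i+\mu)$ are all $0$-local.

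**Theorem 2.** Let $\Theta\ge1$, and let $L$ be such that $\kappa_F\ge64\Theta^2/(1-\sigma)^2$. In each of the following cases,

$$
\rho\ge1-4\Theta/\kappa_F\qquad\text{for every }\alpha>0 .
$$

(a) The node $o$ is arbitrary and $\max_ih_i\le\Theta\min_ih_i$. The global Hessian inverse satisfies this with $\Theta=1$.

(b) The graph is bipartite, its edge weights are at least $w$, and $\Theta=(2/w)^{2\ell+2}$. The $h_i$ follow an $\ell$-local rule, and $o$ is chosen suitably for that rule.

*Proof.* We may assume $\rho<1$. Let $A=\operatorname{diag}(a_i)$ and $H=\operatorname{diag}(h_i)$. For real $z<1$ outside the spectrum of $W$, define the positive definite matrix

$$
\Phi(z)=\alpha(1-z)A^{1/2}(zI-W)^{-1}H(zI-W)^{-1}A^{1/2}.
$$

Suppose that $\Phi(z)y=y$ with $y\ne0$. Put $u=A^{-1/2}y$ and $g=(z-1)(zI-W)^{-1}Au$. Then $(u,g)\in\mathcal S$, and

$$
zu=Wu-\alpha Hg,\qquad zg=Wg+(z-1)Au .
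$$

Hence $\lambda_{\max}(\Phi(z))=1$ implies $\rho\ge|z|$.

Since $\Phi(z)\to0$ as $z\to-\infty$, continuity and $\rho<1$ force $\lambda_{\max}(\Phi(-1))<1$. Let $e_o$ be the $o$-th unit vector and $\varphi=(I+W)^{-1}e_o$. The $(o,o)$ entry of $\Phi(-1)$ gives

$$
2L\sum_i\alpha h_i\varphi_i^2<1 . \tag{21}
$$

We claim that

$$
\alpha\max_ih_i\le2\Theta/L . \tag{22}
$$

In case (a), this follows from (21) and $\|\varphi\|^2\ge\frac14$.

In case (b), a ball of radius $\ell$ has at most $(1+1/w)^\ell\le\Theta<n$ nodes. So every node has another node at distance exactly $\ell+1$. Let $h_i^\circ$ be the value chosen by node $i$ when all $a_j$ in its ball equal one. Let $j^*$ maximize $h_j^\circ$, and place $o$ at distance $\ell+1$ from $j^*$. Every node $i$ farther than $\ell$ from $o$ then has $h_i=h_i^\circ\le h_{j^*}$. Thus $\max_ih_i$ is attained at a node $i$ within distance $\ell+1$ of $o$.

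Write $I+W=D+W'$, where $D$ is the diagonal part. Since $\|D^{-1}W'\|_\infty<1$,

$$
\varphi=\sum_{s\ge0}(-1)^s(D^{-1}W')^sD^{-1}e_o .
$$

The graph is bipartite, so all nonzero terms in $\varphi_i$ have the same sign. A shortest path from $i$ to $o$ gives $|\varphi_i|\ge\frac12(w/2)^{\ell+1}$. Now (21) gives (22).

It remains to find a slow mode. For $0<s\le(1-\sigma)/2$,

$$
\frac J{s^2}\preceq\big((1-s)I-W\big)^{-2}\preceq\frac J{s^2}+\frac{4I}{(1-\sigma)^2}.
$$

The left inequality shows that $\lambda_{\max}(\Phi(1-s))\to\infty$ as $s\to0$. The right inequality, (22) and $\|A^{1/2}JA^{1/2}\|_2=\mu$ give

$$
\lambda_{\max}(\Phi(1-s))\le\frac{2\Theta}{\kappa_Fs}+\frac{8\Theta s}{(1-\sigma)^2}.
$$

The value $s=4\Theta/\kappa_F$ lies in the admissible range and makes both terms at most $\frac12$. So $\lambda_{\max}(\Phi(z))=1$ for some $z\in[1-4\Theta/\kappa_F,1)$. ∎

Take $L=n-1$, so that $\kappa_F=n/2$. For $W=J$, the global Hessian inverse needs $\Omega(n\log\frac1\epsilon)$ iterations, while Corollary 1 gives $\mathcal O(\log\frac1\epsilon)$.

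On bipartite expanders with weights bounded below, every rule of fixed radius also needs $\Omega(n\log\frac1\epsilon)$ iterations. A bound that is polylogarithmic in $n$ requires $\ell=\Omega(\log n)$. The target (5) attains such a bound with radius $2t-1=\mathcal O(\log n)$, so its radius has the optimal order on these networks.

**Remark 2 (Secant pairs).** Exact secant equations lead away from (5). In the instance above, let $\alpha<1-\sigma$. Suppose that a run with $\bar x^0\ne x^*$ converges to $x^*$ and satisfies $h_i(g_i^{k+1}-g_i^k)=x_i^{k+1}-x_i^k$ for all $i$ and $k$.

Since $\mathbf g^k\to0$, we get $h_ig_i^k=u_i^k$, and therefore $u^k=(W-\alpha I)^ku^0$. The span of these vectors contains $1_n$. The tracking recursion is a linear identity in $u^k$, so it also holds for $1_n$. With $\eta_i=1/h_i$, it reads $(I-W)\eta=\alpha(\eta-a)$. Solving gives

$$
\eta=\mu1_n-\alpha(L-1)(I-W-\alpha I)^{-1}(I-J)e_o,\qquad \eta_o\le\mu-\frac\alpha2(L-\mu).
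$$

The node with the largest curvature thus uses a value below the global one. Positivity of $\eta_o$ forces $\alpha<2/(\kappa_F-1)$, while $\bar x^k-x^*$ contracts by exactly $1-\alpha$. This argument does not cover the damped, time-varying schemes of [2].

### B. Arbitrary Targets

**Proposition 1.** Suppose that $W$ has an eigenvalue $\lambda$ with $|\lambda|=\sigma$ and a corresponding eigenvector with a zero entry. This holds whenever $\lambda$ is a multiple eigenvalue. Then there are convex quadratic costs with strongly convex $F$ such that

$$
\limsup_{k\to\infty}\|\mathbf x^k-x^*1_n\|^{1/k}\ge\sigma
$$

for every $\mathbf x^0$, every $\alpha>0$ and every sequence $H_i^k$ bounded below by some $h>0$.

*Proof.* Let $y$ be such an eigenvector, with $\|y\|=1$ and $y_o=0$. Take $f_o(x)=x^2/2$, and $f_i(x)=y_ix$ for $i\ne o$. Since $y\perp1_n$, we have $F(x)=x^2/(2n)$ and $x^*=0$. Also $y^\top\nabla f(\mathbf x)=1$ for all $\mathbf x$, so $y^\top\mathbf g^k=\lambda^k$. Therefore

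$$
\|\mathbf x^{k+1}\|+\|\mathbf x^k\|\ge\alpha\|\mathbf d^k\|\ge\alpha h\|\mathbf g^k\|\ge\alpha h\sigma^k .\qquad∎
$$

On the ring of Lemma 2, $\sigma$ is a double eigenvalue. The bound $\mathcal O(\frac1{1-\sigma}\log\frac1\epsilon)$ from Corollary 1 is therefore optimal there, up to a constant factor, among all such choices of $H_i^k$.

## V. Conclusions

In the framework of [1], the global Hessian inverse does not remove the condition number, and on bipartite expanders neither does any correction of bounded radius. The time average of the gossiped Hessians does. It needs to be matched only up to a constant factor, and the resulting guarantee extends to non-quadratic costs and variance-reduced sampling. The rate is optimal on rings.

Three questions remain open. We do not know whether the factor $\log^{3/2}n$ is needed on general networks, whether the batch size in (8) can be reduced, or whether the target can be learned from the vectors that the method already exchanges.

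## References

[1] J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, "Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I," arXiv:2201.07699, 2022.

[2] J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, "Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part II," arXiv:2201.07733, 2022.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[4] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[5] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," arXiv:1609.05877, 2016.

[6] D. Ghaderyan and S. Werner, "AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes," arXiv:2504.15196, 2025.

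[7] Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato, "Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs," arXiv:2608.03548, 2026.

[8] Y. Sun, A. Daneshmand, and G. Scutari, "Distributed optimization based on gradient-tracking revisited: Enhancing convergence rate via surrogation," arXiv:1905.02637, 2019.

[9] A. Daneshmand, G. Scutari, P. Dvurechensky, and A. Gasnikov, "Newton method over networks is fast up to the statistical precision," in *Proc. ICML*, 2021.

[10] D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[11] E. Berglund, S. Magnússon, and M. Johansson, "Distributed Newton method over graphs: Can sharing of second-order information eliminate the condition number dependence?" *IEEE Signal Process. Lett.*, vol. 28, 2021.

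[12] H. Liu, J. Zhang, A. M.-C. So, and Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," arXiv:2210.00184, 2022.

[13] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, "Distributed gradient-regularized Newton method: Scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity," arXiv:2605.19396, 2026.

[14] A. Agafonov et al., "Decentralized inexact cubic Newton method with consensus procedure," arXiv:2605.21169, 2026.

[15] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[16] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," arXiv:1912.04230, 2019.

[17] H. Li, Z. Lin, and Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373, 2020.

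[18] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," in *Proc. NeurIPS*, 2021.

[19] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[20] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.
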